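\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem Statement}

\title{Exact Support Recovery in Federated Regression\\ without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated clients need not hold centered, light-tailed or comparably scaled data, yet the guarantees for efficient sparse linear regression rely on moment bounds for the predictors. We show that independence of the predictors is enough. Let every client draw its $d$ predictors from its own unknown product distribution, with arbitrary independent noise. We recover the exact support of a shared $s$-sparse parameter in polynomial time from $\calO(\log d)$ clients with $\calO(s+1/p)$ samples each. Here $p$ is a truncated signal-to-noise ratio that is defined for every distribution. The constants do not depend on the distributions, and a constant fraction of the clients may be adversarial. The result is new even for a single client: the sample size $\calO(s\log(ed/s)+p^{-1}\log d)$ known for Gaussian designs suffices for every product design. In this generality, weighted $\ell_1$ minimization can need $\Omega(s^2)$ samples. For strong signals, we extend the guarantee to correlated predictors with arbitrary marginals and a well-conditioned Gaussian copula. Our method uses the votes of the clients to run a noisy binary search on all coefficients at once.
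\end{abstract}

\section{Introduction}

In federated learning, many devices fit a common model to data that stay on the devices. The server does not choose how these data are distributed and cannot inspect them. One predictor may be a rare indicator, another a count with a power-law tail, and a third a bounded sensor reading. Their distributions may change from one device to the next, and some devices may lie.

Barik and Honorio \cite{barik} showed that the support of a sparse linear model can be found by voting, even when no client has enough data to find it alone. With mutually independent predictors, their method uses $\calO(\log d)$ clients and $\calO(s)$ samples per client. It needs centered sub-Gaussian data, nonzero coefficients of comparable size, and one threshold that suits every client. The admissible thresholds depend on the unknown parameter.

We ask whether any assumption on the distributions, other than independence, is needed for these sample sizes. The question already arises for a single client: \emph{is sparse linear regression computationally easy, at the Gaussian sample size, under every product distribution?} We prove that it is.

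\paragraph{Related work.}
Distributed support recovery has been studied through debiasing \cite{lee}, voting \cite{barik,fonseca} and matching pursuit \cite{amiraz}, for light-tailed or incoherent designs. Adversarial clients are treated in \cite{yin,wangbyz}, among others. In the centralized setting, Ndaoud and Tsybakov \cite{ndaoud} recover the support in polynomial time from $\calO(s\log(ed/s)+\eta^2w_{\min}^{-2}\log d)$ samples of a Gaussian or sub-Gaussian design, where $\eta$ is the noise level and $w_{\min}$ is the smallest nonzero magnitude. See also \cite{chenli}.

The closest work on heavy tails is by Lecu\'e and Mendelson \cite{lecue}. They prove that basis pursuit recovers all $s$-sparse vectors from $\calO(s\log(ed/s))$ noiseless samples when the predictors satisfy a small-ball condition and have about $\log d$ well-behaved moments. They show that it can fail with slightly fewer moments. They also prove that $\ell_0$ minimization, which is an exhaustive search, needs no moments at all. This gap has been narrowed by normalizing the columns \cite{oliveira}, by truncation \cite{wei} and by robust gradient estimates \cite{liu,zhou}. All of these require at least a finite variance, and their constants depend on moment bounds. Li and Zhang \cite{lizhang} do use infinite-variance designs, but they choose the design to be stable with index close to zero. We know of no earlier polynomial-time method that attains the Gaussian sample size for all product distributions, even without noise.

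We use several known ideas. The final vote follows \cite{barik}, and testing each coordinate on fresh data after a pilot fit follows \cite{ndaoud}. Differencing pairs of samples is standard in rank-based statistics. The search is a multivariate form of probabilistic bisection \cite{horstein,karp}, and the server selects votes by greedy submodular maximization \cite{nwf}.

\paragraph{Our Contribution.}
We show that, under any product distribution, the signs of the residuals reveal the direction of the error for a weighted majority of the coefficients. We then show that such directions suffice to locate all coefficients, although no loss function need decrease along the way. This gives the following results.
\begin{itemize}
\item \textbf{Arbitrary distributions:} Theorem \ref{thm:ind} recovers the exact support at the Gaussian sample size for all product distributions. It allows a different distribution at every client, unknown noise levels, coefficients of very different sizes, and adversarial clients. It uses several rounds of communication. One round of $d$ bits suffices if each relevant predictor has a fair share in the response (Corollary \ref{cor:oneshot}).
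\item \textbf{An efficient substitute for $\ell_0$ minimization:} For independent nondegenerate predictors, the moment-free guarantee of \cite{lecue} is attained in polynomial time (Corollary \ref{cor:uniform}). No reweighting of $\ell_1$ minimization based on the design achieves this (Proposition \ref{prop:l1}).
\item \textbf{Correlated predictors:} For strong signals, $\calO(s\log d)$ samples suffice under any well-conditioned Gaussian copula, whatever the marginals are (Theorem \ref{thm:cor}).
\end{itemize}

\section{Preliminaries}

This section fixes the model and the measure of signal strength.

\subsection{Notation and Problem Setup}

We write $[d]=\{1,\dots,d\}$, $\sign(0)=0$, and $\psi(t)=\max\{-1,\min\{1,t\}\}$. Logarithms are natural. A vector is $s$-sparse if it has at most $s$ nonzero entries.

The parameter $w^*\in\real^d$ is $s$-sparse with support $S^*$, where $1\le s\le d$. Its entries are $L$-bit fixed-point numbers: they lie in a known arithmetic progression $\calW$ that contains $0$ and has at most $2^L$ terms. The precision $L$ affects the running time and the number of rounds, but not the sample size. Section \ref{sec:discussion} treats real coefficients.

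There are $g$ clients with mutually independent data. Each honest client $i$ holds at least $4n$ independent samples of $(X,Y)$, where
\[
Y=X^\T w^*+\zeta
\]
and the noise $\zeta$ is independent of $X$. The laws of $X$ and $\zeta$ are unknown and may depend on $i$. The client subtracts its samples in pairs. This gives $2n$ independent copies of
\[
x=X-X',\qquad z=\zeta-\zeta',\qquad y=x^\T w^*+z,
\]
of which it observes $(x,y)$. It splits them into a \emph{search half} and a \emph{test half} of size $n$ each. If $X$ has independent coordinates, then $x_1,\dots,x_d,z$ are independent and symmetric.

A fixed, unknown set of at most $\beta g$ clients is \emph{rogue}. Rogue clients may collude and send anything. They may know $w^*$ and all search halves, but they do not see the honest test halves until the search has ended.

Under the law of client $i$, put
\[
\Phi_{ij}(b)=\E\,\psi(bx_j)^2\quad(b\in\real),\qquad \Phi_i(v)=\sum_{j=1}^d\Phi_{ij}(v_j)\quad(v\in\real^d).
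\]
The function $\Phi_{ij}$ is continuous, nondecreasing in $|b|$, and zero at $0$. Let $\eta_i>0$ be any number with $\prob(|z|\le\eta_i)\ge1/2$. The \emph{strength} of predictor $j$ at client $i$ is
\[
p_{ij}=\Phi_{ij}(w_j^*/\eta_i)=\E\min\{1,(w_j^*x_j/\eta_i)^2\}.
\]
For $a=|w_j^*|/\eta_i\le1$, the strength has order $a^2$ for a standard Gaussian predictor, order $a$ for a standard Cauchy predictor, and order $qa^2$ for a Bernoulli$(q)$ predictor with $q\le1/2$. Without noise $\eta_i$ is arbitrary, and $p_{ij}\to\prob(x_j\ne0)$ for $j\in S^*$ as $\eta_i\to0$.

\subsection{Problem Statement}

For standard Gaussian data whose relevant predictors have strength at least $p$, the benchmark is a total of $\calO(s\log(ed/s)+p^{-1}\log d)$ samples \cite{ndaoud}.

\begin{problem}[Distribution-Free Support Recovery]\label{prob:main}
Can $S^*$ be recovered in polynomial time from this total number of samples, with only $\calO(s+1/p)$ samples per client and with no assumption on the marginal distributions of the predictors or the noise?
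\end{problem}

\section{Our Method}

The method first searches for a pilot vector and then takes a vote on each coordinate. Let $\alpha>3\beta$ be a lower bound on the fraction of clients that are honest and can see a given relevant predictor, in the sense of Theorem \ref{thm:ind}. Let $\delta$ be the allowed failure probability. We set
\begin{equation}\label{eq:param}
\gamma=\frac1{200},\qquad \epsilon=\frac{\alpha-3\beta}{10},\qquad k=\lceil5s\log(1/\epsilon)\rceil,\qquad \theta=\frac{3}{c_0\epsilon}\Big(1+\frac{\log(d/\delta)}{g}\Big),
\end{equation}
where $c_0$ is the absolute constant in Lemma \ref{lem:vote}. No scale, noise level or strength is needed as input.

\subsection{Client Level Computations}

Given a candidate $w$, write $u=w^*-w$. A \emph{claim} is a pair $(j,\sigma)\in[d]\times\{-1,1\}$, which asserts that $w_j$ should move in direction $\sigma$. It is \emph{true} if $\sigma u_j>0$ and \emph{false} otherwise. From its search half $(x^t,y^t)_{t\in[n]}$, client $i$ gives the claim the score
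\begin{equation}\label{eq:score}
G_i(j,\sigma)=\sup_{b\ge0}\sum_{t=1}^n\Big[\sigma\,\psi(bx_j^t)\sign(y^t-w^\T x^t)-\gamma\,\psi(bx_j^t)^2\Big]\in[0,n].
\end{equation}
The first term correlates a clipped predictor with the sign of the residual. The supremum chooses a clipping level for each predictor, and the second term pays for this choice. Since $y^t-w^\T x^t=z^t+u^\T x^t$, the scores depend on $w^*$ and $w$ only through $u$. The client reports the integers $\widetilde G_i(j,\sigma)=\lfloor G_i(j,\sigma)\rfloor$.

After the search has ended at some $w$, the client casts one bit $R_{ij}$ for each $j$. It replaces $w_j$ by $0$, keeps the other entries of $w$, and evaluates \eqref{eq:score} on its test half. It sets $R_{ij}=1$ if the score of $(j,1)$ or of $(j,-1)$ is at least $\theta$, and $R_{ij}=0$ otherwise.

\subsection{Information Aggregation and Constructing the Final Support}

It is not safe to move $w$ in the directions with high scores. Some of these directions may be wrong, and without moment bounds one wrong step can inflate the residuals by an unbounded factor. Instead, the server keeps a distribution $\pi_j$ on $\calW$ for each coefficient. Initially $\pi_j$ mixes the point mass at $0$, with weight $1-1/(2d)$, and the uniform distribution. The candidate $w_j$ is a median of $\pi_j$, so that each of the sets $\{a>w_j\}$ and $\{a<w_j\}$ has mass at most $1/2$.

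A \emph{ballot} is a probability distribution $m$ on claims. It is \emph{sound} if the true claims have mass at least $1/2+\epsilon$. Given a ballot, the server updates
\begin{equation}\label{eq:update}
\pi_j(a)\ \propto\ \pi_j(a)\big(1+\epsilon\chi_j(a)\big),\qquad \chi_j(a)=\sum_{\sigma=\pm1}m(j,\sigma)\big(2\cdot\one\{\sigma(a-w_j)>0\}-1\big).
\end{equation}
To form a ballot from the reports, the server replaces any report outside $\{0,\dots,n\}$ by $0$. For a set $J$ of claims it defines
\[
F(J)=\sum_{i=1}^g\min\Big\{1,\ \frac{100}{n}\sum_{c\in J}\widetilde G_i(c)\Big\}.
\]
This function is monotone and submodular, and no client contributes more than $1$ to it.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $w\in\calW^d$ be a vector of medians of $\pi_1,\dots,\pi_d$.
\item If $w$ is not $4s$-sparse, apply \eqref{eq:update} with the uniform ballot on $\{(j,-\sign w_j):w_j\ne0\}$ and return to Step 1.
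\item Broadcast $w$ and collect the scores. Starting from $J=\emptyset$, add a claim with the largest increase in $F$, and do this $\min\{k,2d\}$ times.
\item If $F(J)\ge(2\beta+4\epsilon)g$, give each claim in $J$ a mass proportional to the increase it produced, apply \eqref{eq:update}, and return to Step 1. Otherwise the search ends.
\item Collect the bits $R_{ij}$ and output $S=\{j:\sum_iR_{ij}\ge(\beta+2\epsilon)g\}$.
\end{enumerate}
The algorithm aborts if it makes more than $T=\epsilon^{-2}\big(1+s\log(2^{L+1}d)\big)$ updates.

\section{Main Results and Analysis}

We treat independent predictors first and correlated predictors second. The lemmas are proved in the appendix.

\subsection{Mutually Independent Predictors}

In this subsection $X$ has independent coordinates at every honest client.

\begin{theorem}[Mutually Independent Predictors]\label{thm:ind}
Let $0\le3\beta<\alpha\le1$, $0<p\le1$ and $0<\delta\le1/2$. Suppose that for each $j\in S^*$ at least $\alpha g$ honest clients have $p_{ij}\ge p$. There is a constant $C$, depending only on $\alpha-3\beta$, such that if
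\begin{equation}\label{eq:size}
n\ge C\Big(s+\frac1p\Big)\qquad\text{and}\qquad gn\ge C\Big(s\log\frac{ed}{s}+\frac1p\log\frac d\delta\Big),
\end{equation}
then Algorithm 1 outputs $S^*$ with probability at least $1-\delta$.
\end{theorem}

Taking $g=\lceil(s\log(ed/s)+p^{-1}\log(d/\delta))/(s+1/p)\rceil=\calO(\log(d/\delta))$ answers Problem \ref{prob:main}. Taking $g=\alpha=1$ and $\beta=0$ gives the centralized result. Different predictors may be seen by different clients. If every honest client sees every relevant predictor, then any fixed rogue fraction below $1/4$ is tolerated.

The search can be skipped if strength is measured against the whole response instead of the noise.

\begin{corollary}[One-Shot Recovery]\label{cor:oneshot}
Let $\alpha>\beta$, and let $\bar\eta_i>0$ satisfy $\prob(|y|\le\bar\eta_i)\ge3/4$ at client $i$. Suppose that for each $j\in S^*$ at least $\alpha g$ honest clients have $\Phi_{ij}(w_j^*/\bar\eta_i)\ge p$. Run only Step 5, with $w=0$ and with $\epsilon=(\alpha-\beta)/10$ in \eqref{eq:param}. If $n\ge400\theta/p$, then $S=S^*$ with probability at least $1-\delta$.
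\end{corollary}

For coefficients of equal magnitude and noise on at most the scale of the signal, $p$ has order $1/s$ for both Gaussian and Cauchy predictors. We then obtain the sample sizes and the $d$-bit messages of \cite{barik}, with a threshold that does not depend on $w^*$ or on the distributions.

\begin{corollary}[Uniform Noiseless Recovery]\label{cor:uniform}
Let $X$ have independent coordinates with $\prob(X_j\ne X_j')\ge p$ for all $j$. Take $Cp^{-1}(s\log(ed/s)+\log(1/\delta))$ independent copies of $X$, where $C$ is an absolute constant. With probability at least $1-\delta$, one polynomial-time decoder recovers every $s$-sparse $w^*\in\calW^d$ exactly from its noiseless responses.
\end{corollary}

\subsubsection{Proof of Theorem \ref{thm:ind} and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
We show that every ballot is sound, so that the search ends. We then show that it ends at a vector where the final vote succeeds.

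\paragraph{The search ends.}
The first lemma is deterministic.

\begin{lemma}\label{lem:bisect}
Let $0<\epsilon\le1/4$. The ballot in Step 2 is sound. If all ballots are sound, at most $T$ updates are made.
\end{lemma}

Define
\[
K=kg+k\log(ed/s)+k\log(2egn/k)+\log(1/\delta).
\]
We have $k\log(2egn/k)\le kg+k\log(2en/k)$. So by taking $C$ large in \eqref{eq:size}, we ensure that $n\ge k$ and that $K/(gn)$ is smaller than any prescribed constant depending on $\epsilon$. Below, $C_0$ is a large absolute constant, and $u$ ranges over the $5s$-sparse vectors with entries in $\calW-\calW$. This includes every error vector that occurs in Step 3.

\begin{lemma}\label{lem:false}
With probability at least $1-\delta/4$, for every $u$ and every set $J$ of at most $k$ claims that are false for $u$,
\[
\sum_{i\ \mathrm{honest}}\ \sum_{c\in J}G_i(c)\le C_0K.
\]
\end{lemma}

Let $J_0$ be the set of false claims chosen in Step 3. By submodularity, the increase produced by a claim in $J_0$ is at most the increase it would produce if only the earlier claims in $J_0$ had been chosen. These increases therefore sum to at most
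\[
F(J_0)\le\beta g+100C_0K/n\le(\beta+\epsilon)g.
\]
In Step 4 the false claims thus have mass at most $(\beta+\epsilon)/(2\beta+4\epsilon)\le1/2-\epsilon$, because $2\beta+4\epsilon\le1$. By Lemma \ref{lem:bisect}, the search ends without aborting.

\paragraph{Where the search ends.}
Call an honest client \emph{settled} at $u$ if $\Phi_i(u/(10\eta_i))\le1/2$. The next lemma says that unsettled clients give the true claims a total score proportional to $n$, whatever their distributions are.

\begin{lemma}\label{lem:true}
With probability at least $1-\delta/4$, for every $u$ and every set $B$ of honest clients that are not settled at $u$,
\[
\sum_{i\in B}\ \sum_{c\ \mathrm{true}}G_i(c)\ge\frac{3n|B|}{100}-C_0K.
\]
\end{lemma}

Consider the final vector $w$. Let $J^*$ be its set of true claims, so $|J^*|\le5s$. Let $U$ be the set of unsettled honest clients, and let $B$ consist of those $i\in U$ with $\sum_{c\in J^*}\widetilde G_i(c)<n/100$. Rounding loses at most $kg\le K$ in total, so Lemma \ref{lem:true} gives $|B|\le50(C_0+1)K/n\le\epsilon g$. Hence $F(J^*)\ge|U|-\epsilon g$.

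By submodularity, each greedy step increases $F$ by at least $(F(J^*)-F(J))/(5s)$. At the end, therefore, $F(J)\ge(1-e^{-k/(5s)})F(J^*)\ge F(J^*)-\epsilon g$. This also holds if all $2d$ claims were chosen. Since the search has ended,
\begin{equation}\label{eq:unsettled}
|U|<(2\beta+6\epsilon)g.
\end{equation}

\paragraph{The final vote.}
Condition on the search. The honest test halves remain independent, with their original laws.

\begin{lemma}\label{lem:vote}
There is an absolute constant $c_0>0$ such that the following holds for $\theta\ge1/c_0$. Fix $w$, $j$ and an honest client $i$, and put $\omega=z+\sum_{l\ne j}u_lx_l$.
\begin{enumerate}
\item[(a)] If $w_j^*=0$, then $\prob(R_{ij}=1)\le e^{-c_0\theta}$.
\item[(b)] If some $\eta>0$ satisfies $\prob(|\omega|\le11\eta)\ge1/4$ and $n\Phi_{ij}(w_j^*/\eta)\ge400\theta$, then $\prob(R_{ij}=0)\le e^{-c_0\theta}$.
\end{enumerate}
\end{lemma}

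For a fixed $j$, the probability that at least $\epsilon g$ of the clients covered by Lemma \ref{lem:vote} cast the wrong bit is at most $2^ge^{-c_0\theta\epsilon g}\le\delta/(2d)$. With probability at least $1-\delta/2$, this happens for no $j$.

\paragraph{For entries outside the support.}
Part (a) covers every honest client. Such an entry receives at most $(\beta+\epsilon)g$ votes and is rejected.

\paragraph{For entries in the support.}
Symmetry, independence and Chebyshev's inequality give, for every $v$,
\[
\prob(|v^\T x|>1)\le\sum_l\prob(|v_lx_l|>1)+\sum_l\E\big[(v_lx_l)^2\one\{|v_lx_l|\le1\}\big]=\Phi_i(v).
\]
At a settled client we thus have $\prob(|\sum_{l\ne j}u_lx_l|\le10\eta_i)\ge1/2$, and so $\prob(|\omega|\le11\eta_i)\ge1/4$. Also $np\ge400\theta$ by \eqref{eq:size}. By \eqref{eq:unsettled}, part (b) covers at least $(\alpha-2\beta-6\epsilon)g=(\beta+4\epsilon)g$ clients. The entry receives at least $(\beta+3\epsilon)g$ votes and is selected. The three failure probabilities sum to $\delta$.
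\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oneshot}]
With $w=0$ we have $y=\omega+w_j^*x_j$. The second summand is symmetric and independent of the first, so $\prob(|\omega|>\bar\eta_i)\le2\prob(|y|>\bar\eta_i)\le1/2$. Apply Lemma \ref{lem:vote} with $\eta=\bar\eta_i$ and count votes as above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Add up the samples in groups of $\lceil10/p\rceil$. The sums follow a noiseless model with a product design. After differencing, each coordinate $x_j$ is a sum of independent symmetric terms. By the Chernoff bound, at least three of these terms are nonzero with probability at least $1-e^{-3}$. A sum of three nonzero numbers with random signs takes any given value with probability at most $3/8$. Hence $\prob(x_j\ne0)>1/2$.

Since $\calW$ is finite, we can choose $\eta_1$ so small that a single client is settled only at $u=0$. Run the search with $g=\alpha=1$ and $\beta=0$. The derivation of \eqref{eq:unsettled} used only that $n\ge k$ and that $K/(gn)$ is small. It gives $|U|<0.6$, so the search ends at $w^*$. The events of Lemmas \ref{lem:false} and \ref{lem:true} do not depend on $w^*$.
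\end{proof}

\subsection{Correlated Predictors}

We now let $X_j=F_j(Z_j)$. Here $Z$ is a centered Gaussian vector whose covariance matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, and $F_1,\dots,F_d$ are arbitrary measurable functions. Neither $\Sigma$ nor the $F_j$ are known. This allows all marginal distributions, and a relevant predictor may be independent of the response. Unlike in Gaussian copula regression \cite{caizhang}, the response is linear in the observed predictors, so a rank transformation does not make the model Gaussian.

In this subsection the server holds $N$ differenced samples from one common distribution, and we drop the index $i$.

\begin{theorem}[Correlated Predictors]\label{thm:cor}
For every $\kappa\ge1$ and $0<p\le1$ there are a constant $C$ and a polynomial-time algorithm with the following property. Suppose that $N\ge Cs\log(2d)$ and that the algorithm is given $s$ and a number $\eta>0$ with $\prob(|z|>\eta)\le1/C$. Then, with probability at least $0.99$, simultaneously for all $s$-sparse $w^*\in\calW^d$, it finds a $4s$-sparse $w$ with
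\[
\Phi\big((w^*-w)/(C\eta)\big)\le p/64.
\]
If $\Phi_j(w_j^*/(C\eta))\ge p$ for all $j\in S^*$, it also outputs $S^*$.
\end{theorem}

Without noise $\eta$ is arbitrary, and the last condition holds for small $\eta$ whenever $\prob(x_j\ne0)>p$ on $S^*$.

\subsubsection{Proof of Theorem \ref{thm:cor}}

\begin{proof}
Correlations can give false claims high scores, so we need a different ballot. We use the fact that, at a suitable scale, the clipped residual is close to a sum of clipped predictors.

Write $P$ and $P_N$ for the population and sample means, and $\|\cdot\|$ and $\|\cdot\|_N$ for the corresponding $L_2$ norms. Put $\psi_{j,b}(x)=\psi(bx_j)$ and $f_v=\sum_j\psi_{j,v_j}$.

\begin{lemma}\label{lem:gauss}
There are $A\ge1$ and $a>0$, depending only on $\kappa$, such that:
\begin{enumerate}
\item[(a)] If $h_j$ is an odd function of $x_j$ with $|h_j|\le2$, and $H=\sum_j\|h_j\|^2\le4$, then $h=\sum_jh_j$ satisfies $H/\kappa\le\|h\|^2\le\kappa H$ and $Ph^4\le AH$.
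\item[(b)] If $\Phi(v)\le1$, then $\|\psi(v^\T x)-f_v\|^2\le A\,\Phi(v)^{1+a}$.
\end{enumerate}
\end{lemma}

\paragraph{The ballot.}
Consider functions $f=\sum_jf_j$ with $f_j=\sum_b\nu_j(b)\psi_{j,b}$, where the weights are finitely supported and
\begin{equation}\label{eq:mix}
\nu_j(b)\ge0,\qquad\sum_b\nu_j(b)\le1,\qquad\sum_{j,b}\nu_j(b)\le5s.
\end{equation}
Let $\Lambda(t)=t^2$ for $|t|\le1$ and $\Lambda(t)=2|t|-1$ otherwise. Let $\calB_j$ be the set that Lemma \ref{lem:grid} in the appendix assigns to column $j$ of the sample. Let $\rho>0$ be a small constant depending on $\kappa$ and $p$.

We keep Steps 1 and 2 of Algorithm 1, with $\epsilon=1/4$. At a $4s$-sparse $w$, put $r=y-w^\T x$. If $\|\psi(r/(C\eta))\|_N^2\le\rho$, the search ends. Otherwise choose $\tau\ge C\eta$ such that $\phi=\psi(r/\tau)$ satisfies $\rho\le\|\phi\|_N^2\le4\rho$. Let $\hat f$ minimize $P_N\Lambda(\phi-f)$, to within $1/C$, subject to \eqref{eq:mix} and
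\[
\nu_j\text{ is supported on }\pm\calB_j,\qquad\sum_{j,b}\nu_j(b)\|\psi_{j,b}\|_N^2\le1/4.
\]
This is a convex program in $\calO(dN)$ variables. Apply \eqref{eq:update} with the ballot proportional to the weights
\begin{equation}\label{eq:ballot}
P_N\big[\hat f_j^2\,\one\{\sigma x_j\hat f_j>0\}\big],\qquad(j,\sigma)\in[d]\times\{-1,1\}.
\end{equation}

\paragraph{Uniform estimates.}
We fix $\rho$ first and take $C$ large afterwards. We write $o(1)$ for a term that tends to $0$ as $C\to\infty$, uniformly over everything except $\kappa$, $p$ and $\rho$. Let $\calF$ be the class given by \eqref{eq:mix} and $\sum_{j,b}\nu_j(b)\Phi_j(b)\le1$. Let $\calR$ be the class of functions $\psi(v^\T x+tz)$ with $v$ being $5s$-sparse and $t\in\real$.

\begin{lemma}\label{lem:uniform}
With probability at least $0.99$, both of the following hold.
\begin{enumerate}
\item[(a)] $\sup_{\phi\in\calR,f\in\calF}|(P_N-P)\Lambda(\phi-f)|=o(1)$.
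\item[(b)] There is $\Delta\ge0$ with $s\Delta=o(1)$ such that $P_Nh\le2Ph+\Delta\,\mathrm{TV}(h)$ and $Ph\le2P_Nh+\Delta\,\mathrm{TV}(h)$. Here $h$ is any nonnegative, continuous, piecewise monotone function of one $|x_j|$ with $h(0)=0$, and $\mathrm{TV}$ is total variation on $[0,\infty)$.
\end{enumerate}
\end{lemma}

We work on this event, which does not depend on $w^*$.

\paragraph{The scale.}
By Lemma \ref{lem:gauss} and the triangle inequality, there is $\rho_0=\rho_0(\kappa)\in(0,1]$ such that
\[
\Phi(v)/(4\kappa)\le\|\psi(v^\T x)\|^2\le4\kappa\Phi(v)\qquad\text{whenever }\Phi(v)\le\rho_0.
\]
If $\Phi(v)>\rho_0$, then scaling $v$ down shows that $\|\psi(v^\T x)\|^2\ge\rho_0/(4\kappa)$. For $\tau\ge C\eta$ and $v=u/\tau$, we have
\[
\|\psi(r/\tau)-\psi(v^\T x)\|^2\le4/C+1/C^2=o(1).
\]
Lemma \ref{lem:uniform}(a) with $f=0$ now gives $\|\psi(r/\tau)\|_N^2=\|\psi(v^\T x)\|^2+o(1)$. Require $20\kappa\rho<\min\{\rho_0,p/64\}$. It follows that $\Phi(u/(C\eta))\le20\kappa\rho\le p/64$ if the search ends. If it does not end, then at the chosen $\tau$,
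\begin{equation}\label{eq:scale}
\rho/(5\kappa)\le\Phi(v)\le20\kappa\rho.
\end{equation}

\paragraph{The ballot is sound.}
By Lemma \ref{lem:uniform}(b), every feasible function belongs to $\calF$. Also $f_v\in\calF$. By Lemma \ref{lem:grid}(a), $f_v$ agrees on the sample with a function whose weights satisfy \eqref{eq:mix}, are supported on the sets $\pm\calB_j$, and obey
\[
\sum_{j,b}\nu_j(b)\|\psi_{j,b}\|_N^2\le\sum_j\|\psi_{j,v_j}\|_N^2+5s/N\le2\Phi(v)+o(1)\le1/4.
\]
That function is feasible. Lemmas \ref{lem:uniform}(a) and \ref{lem:gauss}(b), together with $\Lambda(t)\le t^2$, give
\[
P\Lambda(\phi-\hat f)\le P\Lambda(\phi-f_v)+o(1)\le2A\,\Phi(v)^{1+a}+o(1).
\]
Put $h_j=\hat f_j-\psi_{j,v_j}$ and $h=\sum_jh_j$. Since $\Lambda(t+t')\le2\Lambda(t)+2\Lambda(t')$, we obtain $P\Lambda(h)\le8A\,\Phi(v)^{1+a}+o(1)$.

Jensen's inequality gives $\sum_j\|\hat f_j\|^2\le1$, so $H=\sum_j\|h_j\|^2\le4$. For $M\ge1$ we have $t^2\le M\Lambda(t)+t^4/M^2$. With $M^2=2\kappa A$, Lemma \ref{lem:gauss}(a) yields
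\[
H/\kappa\le MP\Lambda(h)+H/(2\kappa).
\]
Moreover $\sum_j\mathrm{TV}(h_j^2)\le4\sum_j\mathrm{TV}(h_j)\le40s$. By Lemma \ref{lem:uniform}(b) and \eqref{eq:scale}, there is $A'=A'(\kappa)$ with
\[
H_N:=\sum_j\|h_j\|_N^2\le A'\rho^{1+a}+o(1),\qquad\sum_j\|\psi_{j,v_j}\|_N^2\ge\frac{\rho}{10\kappa}-o(1).
\]
For small $\rho$ and large $C$, the second sum exceeds $9H_N$. The triangle inequality then gives $\sum_j\|\hat f_j\|_N^2>4H_N$.

The weights \eqref{eq:ballot} sum to $\sum_j\|\hat f_j\|_N^2$. If $(j,\sigma)$ is false and $\sigma x_j\hat f_j>0$, then $\hat f_j\,\psi(v_jx_j)\le0$, and so $\hat f_j^2\le h_j^2$. The events for the two values of $\sigma$ are disjoint. The false claims therefore have total weight at most $H_N$, which is less than a quarter of the whole. By Lemma \ref{lem:bisect}, the search ends after at most $T$ updates.

\paragraph{The support.}
Output the indices with $\|\psi(w_jx_j/(C\eta))\|_N^2\ge p/16$. For $j\notin S^*$ we have $w_j=-u_j$, so this quantity is at most $p/32+\Delta$. For $j\in S^*$, subadditivity of $|\psi|$ gives $\Phi_j(w_j/(C\eta))\ge(\sqrt p-\sqrt{p/64})^2\ge p/4$, so the quantity is at least $p/8-\Delta$. Thus the output is $S^*$.
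\end{proof}

\subsection{Time Complexity}

We count arithmetic operations and comparisons, and treat $\epsilon$ as a constant. Both algorithms make $T=\calO(s(L+\log(2d)))$ updates. Each $\pi_j$ is constant on $\calO(T)$ intervals of $\calW$, so its updates and medians take polynomial time.

The sum in \eqref{eq:score} is quadratic in $b$ between consecutive values of $1/|x_j^t|$. Sorting and prefix sums therefore give all scores of a client in $\calO(dn\log n)$ operations. In each round of Algorithm 1 a client sends $\calO(d\log n)$ bits, and the greedy step costs the server $\calO(kgd)$ operations. In Theorem \ref{thm:cor}, $\tau$ is found by sorting the residuals, and each update solves one convex program of polynomial size to constant accuracy.

\section{Discussion on the Assumptions}\label{sec:discussion}

\paragraph{Signal strength.}
For Gaussian designs with $s\le d/2$ and $w_{\min}\le\eta$, any method needs $\Omega(p^{-1}\log d)$ samples \cite{wwr}. The total in \eqref{eq:size} is therefore optimal when $p\le1/s$, which includes the regime of bounded signal-to-noise ratio. In addition, $p_{ij}$ is the right measure of strength for each individual design, up to the logarithmic factor.

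\begin{proposition}\label{prop:lower}
Fix any laws for the predictors, any $w^*$ and any $j\in S^*$. Let the noise at client $i$ be Gaussian with variance $\eta_i^2$ and unknown mean. Suppose that a procedure with $4n$ samples per client finds the support with probability at least $2/3$, for all means, both under $w^*$ and after $w_j^*$ is set to zero. Then $n\sum_ip_{ij}\ge1/72$.
\end{proposition}

\paragraph{Convex relaxation.}
One may hope to deal with heavy tails by rescaling the rows and columns of the design. Multiplying the equations by an invertible matrix leaves basis pursuit unchanged, and rescaling the columns reweights its penalty. Neither is enough.

\begin{proposition}\label{prop:l1}
There is an absolute constant $c>0$ such that, for all $s\le N\le d/8$, some atomless distribution has the following property. Let $\mathbf X\in\real^{N\times d}$ have independent entries with this distribution. Independently, let the entries of $w^*$ be independent, equal to $1$ and to $-1$ with probability $s/(2d)$ each, and zero otherwise. For any positive weights $\lambda_j=\lambda_j(\mathbf X)$, the probability that $w^*$ minimizes $\sum_j\lambda_j|w_j|$ subject to $\mathbf Xw=\mathbf Xw^*$ is at most $0.01+\exp(-cs^2/N)$.
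\end{proposition}

Thus weighted $\ell_1$ minimization needs $\Omega(\min\{s^2,d\})$ samples to succeed for all product designs, whereas Corollary \ref{cor:uniform} needs $\calO(s\log(ed/s))$ for every atomless one. Both propositions are proved in Appendix \ref{app:props}.

\paragraph{Real coefficients.}
Theorem \ref{thm:ind} does not rely on the discreteness of $\calW$. Let $w^*$ be real. Let $M\ge1$ bound its entries and, with probability at least $1-\delta$, all observed predictors. Fix $0<\eta_0\le\min\{1,\min_i\eta_i\}$, and let the clients add an independent uniform variable on $[0,\eta_0]$ to each response. This at most doubles $\eta_i$, so each strength drops by at most a factor of $4$.

Now round $w^*$ away from zero to a grid of mesh $\delta\eta_0/(4gnsM)$. The support is unchanged and no strength decreases. Given predictors bounded by $M$, the law of each response changes by at most $\delta/(4gn)$ in total variation. So Theorem \ref{thm:ind} holds for $w^*$ with $4C$ in place of $C$, failure probability $3\delta$, and $L=\calO(\log(gnsM/(\delta\eta_0)))$. The bounds $M$ and $\eta_0$ do not enter the sample size.

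\section{Concluding Remarks}

When the predictors are independent, their marginal distributions affect efficient support recovery only through the strengths $p_{ij}$. Moment bounds, centering and a common scale across clients are unnecessary. Our result for correlated predictors is more limited: it uses pooled, identically distributed samples, and its constant depends on $p$. We leave open whether the sample size \eqref{eq:size} can be attained for weak signals under a Gaussian copula. It would also be useful to reduce the number of rounds and to relax $\alpha>3\beta$ to $\alpha>\beta$ in Theorem \ref{thm:ind}.

\appendix

\section{Two Auxiliary Lemmas}

Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. The first lemma reduces the choice of a clipping level to a finite set whose size does not depend on the range of the data.

\begin{lemma}\label{lem:grid}
Let $a\in\real^n$ and $V(b)=\sum_t\psi(ba_t)^2$. There is a set $\calB\subset[0,\infty)$ of size at most $2n+1$, depending only on $|a_1|,\dots,|a_n|$, such that:
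\begin{enumerate}
\item[(a)] For each $b\ge0$, the vector $(\psi(ba_t))_t$ is a convex combination of the corresponding vectors at some $b',b''\in\calB$ with $V(b'),V(b'')\le V(b)+1$.
\item[(b)] $\sum_{b\in\calB}e^{-\mu V(b)}\le4/\mu$ for $0<\mu\le1$.
\item[(c)] For fixed $\phi_t\in[-1,1]$, $0<\lambda\le1$ and $\theta>0$,
\[
\prob\Big(\sup_{b\ge0}\Big[\Big|\sum_t\xi_t\phi_t\psi(ba_t)\Big|-\lambda V(b)\Big]\ge\theta\Big)\le44\lambda^{-2}e^{-\lambda\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calB$ contain $0$ and points of two kinds: the numbers $1/|a_t|$ with $a_t\ne0$, and the smallest solutions of $V(b)=1,2,\dots,\|a\|_0$. Between consecutive points the vector is affine in $b$, and $V$ varies by at most $1$. After the last point the vector is constant. This proves (a).

The $m$-th smallest point of either kind has $V\ge m$. Hence the $m$-th smallest positive point of $\calB$ has $V\ge m/2$. Summing a geometric series proves (b).

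By (a), the event in (c) implies that $|\sum_t\xi_t\phi_t\psi(ba_t)|\ge\lambda V(b)+\theta-\lambda$ for some $b\in\calB$. For a fixed $b$, the Chernoff bound with parameter $\lambda$ bounds this probability by $2\exp(-\lambda^2V(b)/2-\lambda\theta+\lambda^2)$. Apply (b) with $\mu=\lambda^2/2$.
\end{proof}

We also need a standard count. The maximal number $f(N,k)$ of sign vectors in $\{-1,0,1\}^N$ taken by $N$ affine functions on $\real^k$ satisfies $f(N,k)\le f(N-1,k)+2f(N-1,k-1)$. So for $N\ge k$,
\begin{equation}\label{eq:patterns}
f(N,k)\le\sum_{m\le k}2^m\binom Nm\le(2eN/k)^k.
\end{equation}
For $k$ as in \eqref{eq:param} we have $k\ge5s$. Thus there are at most $(ed/s)^k$ sets of at most $k$ claims, and at most as many supports of size at most $k$. Put $\mathcal N=(ed/s)^k(2egn/k)^k$, and note that $\log\mathcal N\le K$.

\begin{lemma}\label{lem:dev}
Let $(x^t,z^t)$ be at most $gn$ independent samples, and put $\phi_t(u)=\sign(z^t+u^\T x^t)$. Let $S_t$ be a function of the $t$-th sample with $\E\cosh(\mu S_t)\le\exp(\mu^2V_t)$ for $0\le\mu\le1$. Let $V\ge\sum_tV_t$ and $\lambda=\gamma/5$. Then, for $\vartheta>0$,
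\[
\prob\Big(\sup_u\Big|\sum_t\big(S_t\phi_t(u)-\E S_t\phi_t(u)\big)\Big|>\gamma V+\frac\vartheta\lambda\Big)\le2\mathcal N\exp(-\lambda^2V-\vartheta),
\]
where $u$ ranges over the $5s$-sparse vectors with entries in $\calW-\calW$.
\end{lemma}

\begin{proof}
Call the supremum $D$. By symmetrization,
\[
\E e^{\lambda D}\le\E\exp\Big(2\lambda\sup_u\Big|\sum_t\xi_tS_t\phi_t(u)\Big|\Big).
\]
Given the samples, $(\phi_t(u))_t$ takes at most $\mathcal N$ values. The expectation over $\xi$ is therefore at most $2\mathcal N\prod_t\cosh(2\lambda S_t)$. Hence $\E e^{\lambda D}\le2\mathcal Ne^{4\lambda^2V}$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:bisect}}

\begin{proof}
In Step 2, the claim $(j,-\sign w_j)$ is true whenever $j\notin S^*$. Such claims have mass at least $3/4$.

Since $w_j$ is a median, $\sum_a\pi_j(a)\chi_j(a)\le0$. The normalizing constant in \eqref{eq:update} is thus at most $1$. A sound ballot satisfies $\sum_j\chi_j(w_j^*)\ge2\epsilon$ and $\sum_j|\chi_j(w_j^*)|\le1$. As $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, each update increases $\sum_j\log\pi_j(w_j^*)$ by at least $2\epsilon^2-\epsilon^2=\epsilon^2$. This sum is initially at least $-1-s\log(2^{L+1}d)$ and is never positive.
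\end{proof}

\section{Proof of Lemma \ref{lem:false}}

\begin{proof}
Condition on the absolute values of all predictors and noises in the honest search halves. The signs of the nonzero ones are independent and uniform.

Fix a set $J$ of at most $k$ claims. For each honest $i$ and each $c=(j,\sigma)\in J$, fix a point $b_{ic}$ in the set that Lemma \ref{lem:grid} assigns to column $j$ of client $i$. For a sample $t$ of client $i$, put
\[
S_t=\sum_{c=(j,\sigma)\in J}\sigma\psi(b_{ic}x_j^t),\qquad V_t=\sum_{c=(j,\sigma)\in J}\psi(b_{ic}x_j^t)^2,
\]
and let $V=\sum_tV_t$, summed over all honest search samples. Each $S_t$ is a linear combination of independent signs whose squared coefficients sum to at most $V_t$. This remains so if $J$ contains both claims on some $j$, since their coefficients have opposite signs. Lemma \ref{lem:dev} applies.

Sum its failure probability over all $J$ and all choices of the $b_{ic}$. By Lemma \ref{lem:grid}(b), the total is at most
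\[
2\mathcal N(ed/s)^k(4/\lambda^2)^{kg}e^{-\vartheta}.
\]
This is at most $\delta/4$ when $\vartheta$ is a large absolute multiple of $K$.

Suppose now that all claims in $J$ are false for $u$. For $(j,\sigma)\in J$, the sign $\phi_t(u)$ is nonincreasing in $\sigma x_j^t$ when all other variables are fixed. Hence $\E S_t\phi_t(u)\le0$. Outside the failure event, we conclude that $\sum_tS_t\phi_t(u)-\gamma V\le\vartheta/\lambda$ for every choice of the $b_{ic}$. By Lemma \ref{lem:grid}(a), restricting $b$ to these points lowers each score by at most $\gamma$. The scores therefore sum to at most $\vartheta/\lambda+\gamma kg\le C_0K$.
\end{proof}

\section{Proof of Lemma \ref{lem:true}}

\begin{proof}
\emph{One sample.} Let client $i$ be unsettled at $u$. By continuity there is $\tau\ge10\eta_i$ such that $v=u/\tau$ has $\Phi_i(v)=1/2$. Interpret $\psi(\infty\cdot t)$ as $\sign(t)$. We first show that, for all $b_j\in[|v_j|,\infty]$,
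\begin{equation}\label{eq:signal}
\E\Big[\sign(z+u^\T x)\sum_j\sign(u_j)\psi(b_jx_j)\Big]\ge\frac1{25}.
\end{equation}
Let $\E'$ denote expectation given all absolute values. Put $a_j=|v_jx_j|$ and write $v^\T x=\sum_ja_j\xi_j=:\Xi$. Let $\phi=\sign(\Xi+z/\tau)$ and $M=\max\{1,\max_ja_j\}$. By monotonicity, $\E'\xi_j\phi\ge0$. The conditional expectation in \eqref{eq:signal} is therefore nonnegative, and it is at least
\[
\sum_j\min\{1,a_j\}\,\E'\xi_j\phi\ \ge\ \frac{\E'\Xi\phi}{M}\ \ge\ \frac{\E'|\Xi+z/\tau|-|z|/\tau}{M}\ \ge\ \frac{\|a\|_2}{\sqrt3M}-\frac{|z|}\tau.
\]
The last step uses Jensen's inequality for the sign of $z$, and Khintchine's inequality $\E'|\Xi|\ge\|a\|_2/\sqrt3$.

Let $Q=\sum_j\min\{1,a_j^2\}$. Then
\[
\|a\|_2/M\ge\min\{1,\|a\|_2\}\ge\min\{1,Q\}\ge Q-Q^2/4.
\]
The variable $Q$ is a sum of independent terms in $[0,1]$ and has mean $1/2$. So $\E Q^2\le3/4$ and $\E(Q-Q^2/4)\ge5/16$. Keeping only the independent event $|z|\le\eta_i$, we bound the left side of \eqref{eq:signal} from below by $\frac12\big(\frac5{16\sqrt3}-\frac1{10}\big)>\frac1{25}$.

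\emph{Uniformity.} For each integer $\ell\ge1$, let $b_{ij}(\ell)=\sup\{b\ge0:n\Phi_{ij}(b)\le\ell\}$, which may be infinite. By monotone convergence, $n\Phi_{ij}(b_{ij}(\ell))\le\ell$. Fix a set $B$ of honest clients, a set $J$ of at most $5s$ claims on distinct coordinates, and positive integers $\ell_{ij}$ for these clients and coordinates. Put $V=\sum_{i,j}\ell_{ij}$. For a sample $t$ of client $i\in B$, put
\[
S_t=\sum_{(j,\sigma)\in J}\sigma\psi(b_{ij}(\ell_{ij})x_j^t),\qquad Q_t=\sum_{(j,\sigma)\in J}\psi(b_{ij}(\ell_{ij})x_j^t)^2.
\]
A symmetric variable $W\in[-1,1]$ satisfies $\E e^{\pm\mu W}\le\exp(\mu^2\E W^2)$ for $0\le\mu\le1$, and $\E e^{W^2}\le\exp(2\E W^2)$. So Lemma \ref{lem:dev} applies without any conditioning, and also $\prob(\sum_tQ_t>3V+\vartheta)\le e^{-V-\vartheta}$.

Since $\sum_{\ell\ge1}e^{-\lambda^2\ell}\le\lambda^{-2}$, the failure probabilities over all $B$, $J$ and $(\ell_{ij})$ sum to at most $3\mathcal N2^g(ed/s)^k\lambda^{-2kg}e^{-\vartheta}$. This is at most $\delta/4$ when $\vartheta$ is a large absolute multiple of $K$. Outside this event, for all these choices and all $u$,
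\begin{equation}\label{eq:lowerdev}
\sum_t\big(S_t\phi_t(u)-\gamma Q_t\big)\ge\sum_t\E S_t\phi_t(u)-4\gamma V-2\vartheta/\lambda.
\end{equation}

Given $u$ and a set $B$ of unsettled clients, let $J$ be the set of true claims. Let $v^i$ be the vector $v$ constructed above for client $i$, and take $\ell_{ij}=\lfloor n\Phi_{ij}(v^i_j)\rfloor+1$. Then $b_{ij}(\ell_{ij})\ge|v_j^i|$ and $V\le n|B|/2+kg$. By \eqref{eq:signal}, the right side of \eqref{eq:lowerdev} is at least $n|B|(1/25-1/100)-C_0K$. The left side is at most the sum of the true scores, because on a finite sample $b=\infty$ gives the same value as a large finite $b$.
\end{proof}

\section{Proof of Lemma \ref{lem:vote}}

\begin{proof}
The residual used for $R_{ij}$ is $w_j^*x_j+\omega$, and $\omega$ is independent of $x_j$.

(a) Condition on the residuals and on the $|x_j^t|$. Lemma \ref{lem:grid}(c) gives $\prob(R_{ij}=1)\le44\gamma^{-2}e^{-\gamma\theta}$. This is at most $e^{-c_0\theta}$ for $\theta\ge1/c_0$ if $c_0$ is small.

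(b) We can write $\omega=W-W'$ with $W,W'$ independent and identically distributed. Such a difference cannot avoid a neighborhood of zero, by the following standard argument (compare \cite{alon}). For $0<t\le\eta$ let $q_m=\prob(mt\le W<(m+1)t)$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\prob(|\omega|\le11\eta)\le\big(2\lceil11\eta/t\rceil+1\big)\sum_mq_m^2\le\frac{25\eta}{t}\,\prob(|\omega|<t).
\]
By symmetry, $\E\sign(t+\omega)\ge\prob(|\omega|<t)\ge\min\{1,t/\eta\}/100$ for every $t>0$.

Put $p'=\Phi_{ij}(w_j^*/\eta)$, and take $\sigma=\sign(w_j^*)$ and $b=|w_j^*|/\eta$ in \eqref{eq:score}. Each summand then has mean at least $p'/100-\gamma p'=p'/200$, second moment at most $2p'$, and absolute value at most $2$. By Bernstein's inequality, the sum falls below $np'/400$ with probability at most $e^{-cnp'}$, for an absolute $c>0$. Since $np'\ge400\theta$, the claim follows.
\end{proof}

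\section{Proof of Lemma \ref{lem:gauss}}

We use the following inequality of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{cdp}. Let $(W_1,\dots,W_m)$ be a centered Gaussian vector, split into blocks, with covariance $\Gamma$. Let $\Gamma_0$ be the block diagonal part of $\Gamma$. If $q\ge1$ and $\Gamma\preceq q\Gamma_0$, then all nonnegative measurable $\varphi_l$ satisfy
\begin{equation}\label{eq:cdp}
\E\prod_l\varphi_l(W_l)\le\prod_l\big(\E\varphi_l(W_l)^q\big)^{1/q}.
\end{equation}

\begin{proof}
(a) The $L_2$ bounds are known \cite{guo}, and we recall the argument. Each $h_j$ is a centered function of $(Z_j,Z_j')$. Expand it in products of normalized Hermite polynomials of degrees $(m,m')\ne(0,0)$. Terms with different pairs of degrees are orthogonal. For a fixed pair, the Gram matrix over $j$ is the entrywise power $\Sigma^{\circ(m+m')}$. By the Schur product theorem, its eigenvalues lie in $[1/\kappa,\kappa]$. Summing over the pairs gives the bounds.

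Next apply \eqref{eq:cdp} to the blocks $(Z_j,Z_j')$ with $q=\kappa$. This gives
\[
\E e^{\pm h/(2\kappa)}\le\prod_j\big(\E e^{\pm h_j/2}\big)^{1/\kappa}\le e^{H/4}\le1+H.
\]
Since $t^4/24\le\cosh t-1$, we get $Ph^4\le24(2\kappa)^4H$.

(b) Put $a_j=\psi(v_jx_j)$. For $I\subseteq[d]$ let $f_I=\sum_{j\in I}a_j$, $Q_I=\sum_{j\in I}a_j^2$ and $M_I=f_I^2+Q_I$. Write $f=f_{[d]}$, $Q=Q_{[d]}$ and $D=|\psi(v^\T x)-f|$. Let $\bar M$ be the average of $M_IM_{I^c}$ over all subsets $I$. We claim that, for every $x$,
\begin{equation}\label{eq:pointwise}
D^2\le64\bar M.
\end{equation}
Relabel so that $|v_1x_1|$ is largest, and put $f'=f-a_1$. Restricting the average to the sets that contain $1$ and using Jensen's inequality gives $\bar M\ge a_1^2f'^2/8$. There are three cases.

First, suppose that at least two of the $|v_jx_j|$ exceed $1$. Half of the sets $I$ separate two given indices, so $\bar M\ge1/2$. Then $D^2\le(2+|f'|)^2\le8+2f'^2\le32\bar M$.

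Second, suppose that at most one of them exceeds $1$ and that $|a_1|\ge1/2$. As $\psi$ is nondecreasing and $1$-Lipschitz, $D=|\psi(v_1x_1+f')-\psi(v_1x_1)-f'|\le|f'|$. So $D^2\le32\bar M$.

Third, suppose that $|a_1|<1/2$. Then $D=0$ unless $|f|>1$, in which case $D^2\le f^4$. For uniform $I$, the product $f_If_{I^c}$ has the law of $(f^2-(\sum_j\xi_ja_j)^2)/4$. Hence
\[
16\bar M\ge(f^2-Q)^2+2\Big(Q^2-\sum_ja_j^4\Big).
\]
If $Q\le f^2/2$, the first term is at least $f^4/4$. Otherwise $Q>1/2$ and $\sum_ja_j^4\le Q/4\le Q^2/2$, so the second term is at least $Q^2\ge f^4/4$. This proves \eqref{eq:pointwise}.

It remains to bound $\E M_IM_{I^c}$ for a fixed $I$. We have $Q_I^2\le\E_\xi(\sum_{j\in I}\xi_ja_j)^4$. Part (a) therefore gives $\E M_I+\E M_I^2\le A_1\Phi(v)$ with $A_1=A_1(\kappa)$. So $\E M_I^q\le A_1\Phi(v)$ for all $q\in[1,2]$.

Split $(Z,Z')$ into the two blocks indexed by $I$ and $I^c$. The matrix $2\Gamma_0-\Gamma$ is the covariance after the sign of one block is changed. Hence $2\Gamma_0-\Gamma\succeq\kappa^{-1}\mathrm{Id}\succeq\kappa^{-2}\Gamma_0$. Thus \eqref{eq:cdp} applies with $q=2-\kappa^{-2}$ and gives $\E M_IM_{I^c}\le(A_1\Phi(v))^{2/q}$. Together with \eqref{eq:pointwise}, this proves (b) with exponent $2/q>1$.
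\end{proof}

\section{Proof of Lemma \ref{lem:uniform}}

\begin{proof}
Put $\lambda^2=s\log(2dN)/N$. Since $N\ge Cs\log(2d)$ and $\log N\le\log(N/s)+\log d$, we have $\lambda=o(1)$.

Let $\Delta\ge0$ be the least number such that $P_N(I)\le2P(I)+\Delta$ and $P(I)\le2P_N(I)+\Delta$ for every event $I$ of the form ``$|x_j|$ lies in a given interval''. These events cut out at most $m=d(2N+1)^2$ subsets of any $2N$ points. We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl}. They state that each of the bounds $P(I)-P_N(I)\le2\sqrt{P(I)\varsigma}$ and $P_N(I)-P(I)\le2\sqrt{P_N(I)\varsigma}$ holds for all $I$ with probability at least $1-e^{-t}$, where $\varsigma=(\log(4m)+t)/N$. Together they imply $\Delta\le4\varsigma$. Hence $\E[s\Delta]=\calO(\lambda^2)$.

For $h$ as in (b), the set $\{h>t\}$ is a union of $n(t)$ disjoint intervals, and $\int_0^\infty n(t)\,dt\le\mathrm{TV}(h)$. Integrating over $t$ gives the inequalities in (b).

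For (a), we bound the Rademacher complexities of $\calF$ and $\calR$. Let
\[
D=\max_j\sup_b\Big[\Big|\sum_t\xi_t\psi(bx_j^t)\Big|-\lambda N\|\psi_{j,b}\|_N^2\Big]\ge0.
\]
Lemma \ref{lem:grid}(c) gives $\E D\le\lambda^{-1}(1+\log(44d/\lambda^2))=\calO(\lambda^{-1}\log(2dN))$. For every $f\in\calF$,
\[
\Big|\frac1N\sum_t\xi_tf(x^t)\Big|\le\sum_{j,b}\nu_j(b)\Big(\lambda\|\psi_{j,b}\|_N^2+\frac DN\Big)\le\lambda(2+5s\Delta)+\frac{5sD}N.
\]
The right side has expectation $\calO(\lambda)$.

Since $\psi(t)=\frac12\int_{-1}^1\sign(t-t')\,dt'$, each member of $\calR$ is an average of functions $\sign(v^\T x+tz-t')$. By \eqref{eq:patterns}, applied with at most $5s+2$ parameters for each support, these functions take $\exp(\calO(s\log(2dN)))$ values on the sample. Hoeffding's inequality and a union bound show that $\calR$ also has Rademacher complexity $\calO(\lambda)$.

The function $\Lambda$ is $2$-Lipschitz and vanishes at $0$. By symmetrization and the contraction inequality \cite{bbl}, the supremum in (a) has expectation $\calO(\lambda)$. Apply Markov's inequality to this supremum and to $s\Delta$.
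\end{proof}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:l1}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Averaging over $X_j'$ shows that, at client $i$, some number $m_i$ satisfies $\E\psi(w_j^*(X_j-m_i)/\eta_i)^2\le p_{ij}$. Compare the model with parameter $w^*$ and centered noise to the model in which coefficient $j$ is zero and the noise at client $i$ has mean $w_j^*m_i$. For one sample of client $i$, their Hellinger affinity is
\[
\E\exp\big(-(w_j^*)^2(X_j-m_i)^2/(8\eta_i^2)\big)\ge1-p_{ij}.
\]
The affinity of the full data is thus at least $1-4n\sum_ip_{ij}$, and the total variation distance is at most $(8n\sum_ip_{ij})^{1/2}$. Success under both models requires this distance to be at least $1/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:l1}]
Let $X_{tj}=\exp(MU_{tj})$ with independent $U_{tj}$ uniform on $[0,1]$. Almost surely $\mathbf X$ has rank $N$, and no nontrivial combination of the $U_{tj}$ with coefficients in $\{-1,0,1\}$ vanishes. Choose $M$ so large that, with probability at least $0.99$, every such combination of the $\log X_{tj}$ exceeds $N\log(10N)$ in absolute value. Fix such a matrix, with columns $\mathbf X_j$.

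Define the norm $\|y\|_*=\min\{\sum_j\lambda_j|w_j|:\mathbf Xw=y\}$ on $\real^N$. Put $\omega_t=\|\mathbf e_t\|_*$, where $\mathbf e_t$ is a standard basis vector. Give column $j$ the color $t$ if $X_{tj}\omega_t\ge10NX_{t'j}\omega_{t'}$ for all $t'\ne t$.

In an uncolored column, the two largest values $X_{tj}\omega_t$ and $X_{t'j}\omega_{t'}$ are within a factor $10N$ of each other. Draw an edge between $t$ and $t'$ for each such column. Around a cycle of this multigraph, the logarithms of the $\omega_t$ would cancel and leave a nontrivial combination of the $\log X_{tj}$ of size at most $N\log(10N)$. So there is no cycle, and fewer than $N$ columns are uncolored.

If column $j$ has color $t$, then $\mathbf X_j/\lambda_j=a_j\mathbf e_t/\omega_t+r_j$ with $a_j>0$ and $\|r_j\|_*\le a_j/10$. As $\|\mathbf X_j/\lambda_j\|_*\le1$, we have $a_j\le10/9$. Two columns $j,l$ of the same color therefore satisfy
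\[
\|\mathbf X_j/\lambda_j-\mathbf X_l/\lambda_l\|_*\le12/9<2.
\]
Suppose that $w_j^*=1$ and $w_l^*=-1$. Subtract a small multiple of $\mathbf e_j/\lambda_j-\mathbf e_l/\lambda_l$ from $w^*$, and add the same multiple of a cheapest vector with the same image under $\mathbf X$. This keeps the constraint and lowers the objective, so $w^*$ is not a minimizer.

Finally, split each color class into groups of size $m=\lfloor d/(4N)\rfloor\ge2$. At most $N+Nm\le d/2$ columns are left out, so there are at least $2N$ groups. We have $ms/d\le1/4$ and $m\ge d/(8N)$. Each group thus contains both a $1$ and a $-1$ of $w^*$ with probability at least
\[
m(m-1)\big(s/(2d)\big)^2(1-s/d)^{m-2}\ge c(s/N)^2.
\]
These events are independent, so none occurs with probability at most $\exp(-cs^2/N)$.
\end{proof}

\end{document}
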